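# A Sharp Threshold for Local Computation in Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can an agent compute its part of a global optimum in a number of communication rounds that does not grow with the network? We answer this question for separable, strongly convex, linearly constrained problems with bounded multipliers and condition number at most $\kappa$, on networks of bounded degree. Let $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On every such network, the smallest worst-case error attainable from a given neighborhood is the square root of an explicit capacity, up to a factor that depends only on the degree when $\kappa\ge2$. This yields a phase transition. On an infinite connected network, an agent's error tends to zero if the supremum of the branching numbers of the subtrees is below $\lambda^{-2}$, and does not if it is above. Uniformly over a family of networks with exponential growth rate $\beta$, the optimal decay rate is exactly $\min\{1,\lambda\sqrt\beta\}$. For networks of maximum degree three, a size-independent number of rounds therefore suffices for every accuracy if and only if $\kappa<17+12\sqrt2$.

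## I. Introduction

In dispatch, load sharing and task allocation, an agent needs only its own few coordinates of the optimal decision. If nearby data nearly determine those coordinates, the network can grow without any agent communicating for longer. A designer would like to know exactly when this happens.

Brown, Rossi, Solovey, Wolf and Pavone [1], building on Rebeschini and Tatikonda [2], proved that truncating a linearly constrained, strongly convex problem to a $k$-hop neighborhood causes an error of at most $C\lambda^k$. They proposed $\lambda$ as a metric that separates local problems from global ones. Their constant $C$, however, contains the Euclidean norm of the residuals of all constraints. With $n$ residuals of order one, $C$ has order $\sqrt n$, and the guarantee requires order $\log n$ rounds. Their result does not decide whether this growth is necessary.

Related work gives conditions on both sides. Decay estimates of this kind go back to Demko, Moss and Smith [3], and Shin, Anitescu and Zavala [4] extended them to graph-structured nonlinear programs. Size-independent guarantees in distributed control are obtained by also assuming subexponential or polynomial growth of neighborhoods [5], [6]. In the other direction, Andoni, Krauthgamer and Pogrow [7] constructed positive definite systems with constant sparsity $d$ and condition number at most three in which estimating one coordinate requires reading $n^{\Omega(1/d^2)}$ data. Ravi [8] gives a lower bound for a fixed power grid in terms of its long-range sensitivities. These results do not locate the boundary between the two behaviors, or say what in a network determines it.

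We show that the boundary is set by Lyons's branching number [9]. The criterion has the same form as the Kesten–Stigum threshold for reconstruction on trees [10], but holds on arbitrary bounded-degree graphs. Our upper bound uses exponential weights in the manner of Combes and Thomas [11], together with the IMS localization identity [12]. The passage from graphs to trees draws on flows with losses [13] and on second moments for random paths [14]; Benjamini and Schramm [15] proved a tree-extraction theorem of a related kind. For families of networks we adapt Furstenberg's argument for subperiodic trees [16, Ch. 3].

*Statement of Contribution.* For the problems of [1] with bounded multipliers, and with inequality constraints also allowed, we determine the minimax error on every bounded-degree graph and every neighborhood, up to explicit factors. A truncation algorithm attains it. The lower bound applies to all algorithms and uses only quadratic network-flow problems. We then prove that locality can fail only when the network contains a rapidly branching tree, and we find the exact decay rate for every family of bounded-degree networks. In particular, subexponential growth is necessary as well as sufficient for uniform locality at all condition numbers. Finally, for networks of a given maximum degree, we find the order of the minimax error as a function of size and rounds. For quadratic equality-constrained problems above the threshold, we also find the exact exponent of the amount of data that must be read.

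*Organization.* Section II fixes notation and the problem class. Section III states the results and their algorithmic implications. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

## II. Notation and Assumptions

Throughout, $G=(V,E)$ is a finite or infinite simple graph with degrees at most $\Delta$, and $B_k(o)$ is the ball of radius $k$ about $o\in V$. We write $[a]_+=\max\{a,0\}$. We fix $1<\kappa<\infty$ and set
$$\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad z=\lambda+\lambda^{-1},\qquad g=\lambda^{-2}.$$
Note that $(z+2)/(z-2)=\kappa$. Constants in $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$ and $\Delta$.

A *problem on $G$* has one constraint for each vertex of a finite set $U\subseteq V$:
$$\min_{x\in\mathbb R^N}\ f(x)=\sum_j f_j(x_j)\quad\text{s.t.}\quad (Ax)_v=b_v\ \text{ or }\ (Ax)_v\le b_v,\quad v\in U. \tag{1}$$
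Let $K_j=\{v:A_{vj}\ne0\}$. We make three assumptions.

1. **Sparsity.** Any two vertices of $K_j$ are adjacent in $G$.
2. **Conditioning.** Each $f_j$ is twice continuously differentiable with $f_j''\ge1$. For every $x$, the matrix $M(x)=A\nabla^2f(x)^{-1}A^T$ is positive definite, with norm at most $1$ and condition number at most $\kappa$.
3. **Bounded multipliers.** The optimal multiplier $y^*$, defined by $\nabla f(x^*)+A^Ty^*=0$, satisfies $\|y^*\|_\infty\le\Lambda$.

The two constants $1$ in the second assumption are choices of units, and $\kappa$ bounds the condition number used in [1]. The third assumption fixes the scale of the problem at each vertex, as in [7]. Proposition III.4 replaces it by a bound on the data.

In a tree rooted at $o$, let $|v|$ be the depth of $v$. A *cutset* of an infinite tree $T$ is a set $\Pi$ of non-root vertices that meets every infinite path from the root. The *branching number* [9] is
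$$\operatorname{br}(T)=\sup\Big\{\gamma\ge1:\ \inf_\Pi\sum_{v\in\Pi}\gamma^{-|v|}>0\Big\}.$$
It is unchanged by moving the root or attaching a finite path. For infinite connected $G$, let $\operatorname{br}^*(G)$ be the supremum of $\operatorname{br}(T)$ over all infinite trees $T$ that are subgraphs of $G$.

## III. The Locality Threshold and Its Algorithmic Implications

### A. Problem Statement

The agent at $v$ holds constraint $v$ and the costs of the variables in it. Messages travel along the edges of $G$. For a finite set $S\ni o$, an *$S$-local rule* estimates the variables of constraint $o$ from the data held in $S$. It may be randomized, and it may depend on $G$, $\kappa$ and $\Lambda$. Define
$$\operatorname{Err}(o,S)=\inf_{\text{rules}}\ \sup_{\text{problems on }G}\ \max_{j:\,o\in K_j}\ \mathbb E\,|\hat x_j-x_j^*|.$$
Thus $\operatorname{Err}(o,B_k(o))$ is the best guarantee after $k$ rounds with unrestricted messages. In [1] the agents sit at the variables. When $G$ is the problem's own constraint graph, this changes the number of rounds by at most an additive constant.

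Our objective is to determine $\operatorname{Err}(o,S)$, and to decide when it tends to zero as $S$ grows.

### B. Capacity, Trees and Growth

**Definition III.1 (Capacity).** For finitely supported $\psi:V\to[0,\infty)$, let
$$\mathcal E(\psi)=\sum_{\{v,w\}\in E}\big[\psi_v^2+\psi_w^2-z\,\psi_v\psi_w\big]_+ .$$
The capacity $\operatorname{Cap}(o,S)$ is the infimum of $\mathcal E(\psi)$ over all such $\psi$ with $\psi_o=1$ and $\psi=0$ outside $S$.

An edge with values $a\ge a'\ge0$ contributes
$$(a-\lambda a')\,[a-a'/\lambda]_+ . \tag{2}$$
So $\psi$ may fall by the factor $\lambda$ along any edge at no cost, and only faster decay is charged.

**Theorem III.1 (Minimax error).** For every graph with degrees at most $\Delta$ and every finite $S\ni o$,
$$\frac{\lambda}{6\sqrt\Delta}\,\Lambda\sqrt{\operatorname{Cap}(o,S)}\ \le\ \operatorname{Err}(o,S)\ \le\ \frac{20\sqrt\Delta}{\lambda^3}\,\Lambda\sqrt{\operatorname{Cap}(o,S)} .$$
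Algorithm 1 below achieves the upper bound. The lower bound holds for $f(x)=\frac12\|x\|^2$ with equality constraints, even if the rule knows all of $A$.

*Proof Sketch.* For the upper bound, we test the optimality conditions against three weights whose error terms cancel on edges of zero cost. For the lower bound, a minimax argument turns the capacity into an electrical network with condition number at most $\kappa$.

The next theorem identifies what keeps the capacity from vanishing.

**Theorem III.2 (Threshold for one agent).** Let $G$ be infinite and connected, with bounded degree, and let $o$ be any vertex.

1. If $\lambda^2\operatorname{br}^*(G)<1$, then $\operatorname{Err}(o,B_k(o))\to0$.
2. If $\lambda^2\operatorname{br}^*(G)>1$, then $\inf_k\operatorname{Err}(o,B_k(o))>0$.

*Proof Sketch.* Positive capacity yields a random path that is at any given vertex at time $t$ with probability at most a constant times $\lambda^{2t}$. Running copies of this path backward, and merging them when they meet, produces a tree with branching number at least $\lambda^{-2}$.

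In practice one wants a single number of rounds for all agents and all network sizes. Let $\mathcal F$ be a family of connected graphs with degrees at most $\Delta$ and unbounded diameter. Define
$$s_k=\sup_{G\in\mathcal F,\ o}|\{v:d_G(o,v)=k\}|,\qquad \beta=\lim_k s_k^{1/k},\qquad \varepsilon_k=\sup_{G\in\mathcal F,\ o}\operatorname{Err}(o,B_k(o)).$$
The limit exists because $s_{k+l}\le s_ks_l$.

**Theorem III.3 (Exact rate for a family).** There are $c,C>0$, depending only on $\kappa$ and $\Delta$, such that for all $k$,
$$c\,\Lambda\min\{1,\lambda\sqrt\beta\}^k\ \le\ \varepsilon_k\ \le\ C\,\Lambda\min\{1,\lambda^k\sqrt{s_k}\}.$$
Hence $\varepsilon_k^{1/k}\to\min\{1,\lambda\sqrt\beta\}$, and $\varepsilon_k\to0$ if and only if
$$\kappa<\kappa_c=\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2,$$
where $\kappa_c=\infty$ when $\beta=1$.

### C. Algorithmic Implications

The algorithm is the truncation scheme of [1] with its multipliers capped at $\Lambda$. Let $\pi_v(t)=\Lambda|t-b_v|$ for an equality and $\pi_v(t)=\Lambda[t-b_v]_+$ for an inequality.

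> **Algorithm 1: Capped truncation at agent $o$**
> 1. Collect the data held in $S$.
> 2. Minimize $\sum_jf_j(x_j)+\sum_{v\in S\cap U}\pi_v((Ax)_v)$ over the variables that appear in these constraints.
> 3. Output the coordinates $\hat x_j$ with $o\in K_j$.

Below the threshold, neither the cap nor the third assumption is needed. Let $x^{UC}$ be the unconstrained minimizer of $f$.

**Proposition III.4 (Bounded data).** Consider problems on graphs of $\mathcal F$ that satisfy the first two assumptions, with the spectrum of every $M(x)$ in $[1/\kappa,1]$ and with $\|b-Ax^{UC}\|_\infty\le R$.

1. If $\kappa<\kappa_c$, they satisfy the third assumption with $\Lambda=2\kappa R\sum_t\lambda^t\sqrt{s_t}<\infty$. With this $\Lambda$, Algorithm 1 coincides with truncation under hard constraints.
2. If $\kappa\ge\kappa_c$, the worst-case error of every $k$-round rule over these problems is $\Omega(R)$, for every $k$.

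We next specify only the size and the maximum degree of the network.

**Theorem III.5 (Rounds and data).** Let $\Delta\ge3$ and $D=\Delta-1$. Consider all graphs with at most $n$ vertices and degrees at most $\Delta$.

1. For $n\ge2k+4$,
$$\sup_{G,o}\operatorname{Err}(o,B_k(o))\asymp\Lambda\min\Big\{1,\ \lambda^k\sqrt{\min\{n,D^k\}}\Big\}.$$
2. Suppose $\lambda^2D>1$, and let $\alpha=\log(\lambda^2D)/\log D$. Consider quadratic problems with equality constraints in which $f$ and $A$ are known. Reading $O(n^\alpha/\epsilon^2)$ entries of $b$ suffices to estimate a given $x_j^*$ within $\epsilon\Lambda$ with probability $2/3$, for $0<\epsilon\le1$. For a sufficiently small constant $\epsilon$ and large $n$, reading $\Omega(n^\alpha/\log n)$ entries is necessary.

### D. Discussion

When $\lambda^2D\ge1$, Theorem III.5 shows that the bound $\sqrt n\,\lambda^k$ from [1] has the right order whenever it is nontrivial. No algorithm can then avoid order $\log n$ rounds. When $\lambda^2D<1$, the dependence on $n$ disappears, and the size-independent rate is $\lambda\sqrt D$.

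The upper bound in Theorem III.3 is close to what [3] and the Cauchy–Schwarz inequality give. The new content of that theorem is that the resulting rate is optimal for every family. Theorems III.1 and III.2 go further, because they account for bottlenecks that neighborhood sizes do not detect.

The capacity is the value of a convex program in the variables $\psi_v^2$. An agent that knows $\kappa$ and $\Lambda$ can therefore certify its accuracy, and choose its radius, from the nearby topology alone.

## IV. Proofs of Main Results

Sections IV-A and IV-B prove the two halves of Theorem III.1. Section IV-C relates capacity to trees, and Section IV-D derives the remaining results.

### A. Bounding the error by the capacity

Extend the minimizer in Algorithm 1 to all variables by setting the remaining ones to their unconstrained optima. Call the result $\hat x$.

**Lemma IV.1 (Comparison).** There are a point $\tilde x$ and a vector $u\in\mathbb R^U$ with $\|u\|_\infty\le2\Lambda$ such that, for $\Sigma=\nabla^2f(\tilde x)^{-1}$ and $M=M(\tilde x)$,
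$$\hat x-x^*=-\Sigma A^Tu,\qquad u_v(Mu)_v\le0\quad(v\in S\cap U).$$

*Proof.* Optimality gives $\nabla f(\hat x)+A^T\hat y=0$, where $\hat y_v\in\partial\pi_v((A\hat x)_v)$ on $S\cap U$ and $\hat y_v=0$ elsewhere. The third assumption and complementary slackness give $y_v^*\in\partial\pi_v((Ax^*)_v)$. Put $u=\hat y-y^*$.

The mean value theorem, applied to each $f_j'$, gives $\tilde x$ and the first identity. Monotonicity of $\partial\pi_v$ gives $u_v(A(\hat x-x^*))_v\ge0$ on $S\cap U$, which is the inequality. ∎

For $a:V\to\mathbb R$, write $Q(a)=\langle au,M(au)\rangle$, where $au$ is the pointwise product on $U$. We have $Q(a)=\sum_l\Sigma_{ll}(A^T(au))_l^2$ and $\Sigma_{jj}\le1$. Therefore
$$a_0^2\,|\hat x_j-x_j^*|^2\le Q(a)\quad\text{whenever } a\equiv a_0\text{ on }K_j. \tag{3}$$
Expanding both sides verifies the localization identity
$$Q(a)=\sum_va_v^2\,u_v(Mu)_v-\sum_{\{v,w\}\in E}M_{vw}u_vu_w(a_v-a_w)^2, \tag{4}$$
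where the sums are restricted to $U$.

A *layering* is a map $h:V\to\{0,1,\dots,\infty\}$ with $h=\infty$ outside $S$. With $\lambda^\infty=0$, define
$$J(h)=\sum_{\{v,w\}\in E:\ |h_v-h_w|\ge2}(\lambda^{h_v}-\lambda^{h_w})^2 .$$
Edges with two infinite values contribute nothing.

**Lemma IV.2 (Three weights).** If a layering $h$ vanishes on $K_j$, then
$$|\hat x_j-x_j^*|^2\le\frac{9e^2}{2\lambda^2}\,\Lambda^2J(h).$$

*Proof.* Let $\sigma=\kappa^{-1/2}=(1-\lambda)/(1+\lambda)$ and $L=\lfloor(\sqrt\kappa+1)/2\rfloor\ge1$. For $\ell=0,1,\dots$ define
$$\chi_\ell=2\sigma[L-\ell]_+,\qquad p_\ell=\lambda^{[\ell-L]_+},\qquad q_\ell=(-1)^\ell\sigma p_\ell .$$
Set all three to zero at $\ell=\infty$, and regard them as functions on $V$ by composing with $h$.

Let $m=\|M\|$. The spectrum of $M$ lies in $[m/\kappa,m]$, so
$$Q(p)\ge\frac m\kappa\|pu\|^2=m\|qu\|^2\ge Q(q).$$
Hence $Q(\chi)\le Q(\chi)+Q(p)-Q(q)$. Apply (4) to each term on the right. The weight $\chi^2+p^2-q^2$ is nonnegative and vanishes outside $S$, so the vertex terms are nonpositive by Lemma IV.1. Also $|M_{vw}|\le\frac12$ for $v\ne w$, because $0\preceq M\preceq I$. We obtain
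$$Q(\chi)\le2\Lambda^2\sum_{\{v,w\}\in E}|\Gamma_{vw}|,\qquad \Gamma_{vw}=(\chi_v-\chi_w)^2+(p_v-p_w)^2-(q_v-q_w)^2 .$$

From layer $\ell$ to layer $\ell+1$, the planar point $(\chi_\ell,p_\ell)$ and the number $q_\ell$ move by the same distance $\sigma(p_\ell+p_{\ell+1})$. This distance is $2\sigma$ for $\ell<L$ and $(1-\lambda)p_\ell$ for $\ell\ge L$. Thus $\Gamma_{vw}=0$ when $v$ and $w$ lie in equal or consecutive layers.

Since $p_\ell\le\lambda^{\ell-L}$, the distance moved is at most $\lambda^{-L}(\lambda^\ell-\lambda^{\ell+1})$. By the triangle inequality, every other edge satisfies
$$|\Gamma_{vw}|\le\lambda^{-2L}(\lambda^{h_v}-\lambda^{h_w})^2.$$
So $Q(\chi)\le2\Lambda^2\lambda^{-2L}J(h)$.

Finally, $\log(1/\lambda)\le2/(\sqrt\kappa-1)$ gives $\lambda^{-L}\le e/\lambda$, and $\sqrt\kappa<2L+1$ gives $\chi_0\ge2/3$. The claim follows from (3). ∎

**Lemma IV.3 (Rounding).** Let $\psi:V\to[0,1]$ vanish outside $S$. There is a layering $h$ that vanishes wherever $\psi=1$ and satisfies $J(h)\le3\lambda^{-2}\mathcal E(\psi)$.

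*Proof.* Write $\psi_v=\lambda^{t_v}$ with $t_v\in[0,\infty]$. Put $h_v=\lfloor t_v+\omega\rfloor$, with a single $\omega$ uniform on $[0,1)$.

Consider an edge with $\psi_v>0$ and $\delta=t_w-t_v\ge0$. If $\delta\le1$, it never contributes to $J(h)$. If $\delta>1$, it contributes with probability $\min\{1,\delta-1\}$, and its contribution is at most $\lambda^{-2}\psi_v^2(1-\lambda^{\delta+1})^2$. By (2), its contribution to $\mathcal E(\psi)$ is $\psi_v^2(1-\lambda^{\delta+1})(1-\lambda^{\delta-1})$.

For finite $\delta$, concavity of $t\mapsto1-\lambda^t$ gives
$$\min\{1,\delta-1\}\,\frac{1-\lambda^{\delta+1}}{1-\lambda^{\delta-1}}\le\min\{1,\delta-1\}\,\frac{\delta+1}{\delta-1}\le3.$$
For $\delta=\infty$ the left side equals $1$. Thus $\mathbb EJ(h)\le3\lambda^{-2}\mathcal E(\psi)$, and some $\omega$ works. ∎

*Proof of the upper bound in Theorem III.1.* Let $\psi$ be admissible in Definition III.1, and let $o\in K_j$. Then $K_j\subseteq B_1(o)$.

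Suppose some neighbor $w$ of $o$ has $\psi_w<\lambda/2$. Then $\mathcal E(\psi)\ge1/4$ by (2). Applying (3) to the indicator of $K_j$ gives
$$|\hat x_j-x_j^*|^2\le4(\Delta+1)\Lambda^2\le32\Delta\Lambda^2\mathcal E(\psi).$$

Otherwise, $\psi'=\min\{1,2\psi/\lambda\}$ equals $1$ on $K_j$. Truncation at $1$ does not increase (2), so $\mathcal E(\psi')\le4\lambda^{-2}\mathcal E(\psi)$. Lemmas IV.2 and IV.3 give
$$|\hat x_j-x_j^*|^2\le54e^2\lambda^{-6}\Lambda^2\mathcal E(\psi)\le400\lambda^{-6}\Lambda^2\mathcal E(\psi).$$

In both cases the squared error is at most $400\Delta\lambda^{-6}\Lambda^2\mathcal E(\psi)$. Take the infimum over $\psi$. ∎

### B. Building a hard problem from the capacity

Let $C=\operatorname{Cap}(o,S)$. We may assume $C>0$. The indicator of $o$ shows that $C\le\Delta$. Let $E_S$ be the set of edges with an endpoint in $S$.

**Lemma IV.4 (Extremal conductances).** There is $\tau\in[0,1]^{E_S}$ such that every $\psi\ge0$ supported in $S$ satisfies
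$$\sum_{\{v,w\}\in E_S}\tau_{vw}\big(\psi_v^2+\psi_w^2-z\psi_v\psi_w\big)\ge C\psi_o^2 . \tag{5}$$

*Proof.* For $\phi$ in the probability simplex on $S$, extended by zero, consider
$$\sum_{\{v,w\}\in E_S}\tau_{vw}\big(\phi_v+\phi_w-z\sqrt{\phi_v\phi_w}\big)-C\phi_o .$$
This function is continuous, affine in $\tau$ and convex in $\phi$. Its maximum over $\tau$ is $\mathcal E(\sqrt\phi)-C\phi_o$, which is nonnegative by homogeneity of $\mathcal E$. By the minimax theorem, one $\tau$ makes it nonnegative for all $\phi$. Rescaling gives (5). ∎

*Proof of the lower bound in Theorem III.1.*

*The network.* Let $U$ be the component of $o$ in the graph of edges with $\tau>0$. Put $U_0=U\cap S$ and $U_1=U\setminus S$. Give each edge of this component the conductance $\tau$. Call it *interior* if both ends are in $U_0$, and *boundary* otherwise.

For each boundary edge $\{v,w\}$ with $v\in U_0$, link $v$ to a ground node with conductance $\tau_{vw}$, and link $w$ to ground with conductance $(z^2/4-1)\tau_{vw}$. Add one further link $j_0$ from $o$ to ground, with conductance $C$. Let $d_v$ be the total conductance at $v$.

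Create one variable for each edge or ground link $j$, with cost $x_j^2/2$. Write $\tau_j$ for its conductance, and let $\rho=1+2/z\le2$. At each endpoint $v\in U$ of $j$, set
$$A_{vj}=\pm\sqrt{\tau_j/(\rho d_v)},$$
with opposite signs at the two ends of an edge. Up to scaling, $Ax=b$ expresses conservation of flow. We have $M=AA^T=(I-W)/\rho$, where $W_{vw}=\tau_{vw}/\sqrt{d_vd_w}$ on edges and $W$ is zero elsewhere.

*Conditioning.* For $\psi\ge0$ on $U$,
$$\begin{aligned}\sum_vd_v\psi_v^2-z\sum_{\{v,w\}}\tau_{vw}\psi_v\psi_w={}&\sum_{\text{interior}}\tau_{vw}(\psi_v^2+\psi_w^2-z\psi_v\psi_w)\\&+\sum_{\text{boundary}}\tau_{vw}\Big[\psi_v^2+\big(\psi_v-\tfrac z2\psi_w\big)^2\Big]+C\psi_o^2 .\end{aligned}$$
The right side is nonnegative, by (5) applied to the restriction of $\psi$ to $U_0$. Since $W$ is symmetric with nonnegative entries, this gives $\|W\|\le2/z$. The spectrum of $M$ therefore lies in $[(z-2)/(z+2),1]=[1/\kappa,1]$.

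*A solution invisible in $S$.* Let $\eta$ be the electrical potential that equals $2$ on $U_1$, equals $0$ at ground, and is harmonic on $U_0$. At $v\in U_0$, a boundary edge and its ground link together carry the current $2\tau_{vw}(\eta_v-1)$. They act as a single link to potential $1$, so the maximum principle gives $0\le\eta\le1$ on $U_0$.

Let $\zeta=1-\eta$ on $U_0$ and $\zeta=0$ elsewhere. Multiply the harmonicity equation at $v$ by $\zeta_v$ and sum over $U_0$:
$$C\eta_o\zeta_o=\sum_{\text{interior}}\tau_{vw}(\zeta_v-\zeta_w)^2+2\sum_{\text{boundary}}\tau_{vw}\zeta_v^2\ \ge\ C\zeta_o^2 .$$
The inequality uses $z\ge2$ and (5). Since $\eta_o+\zeta_o=1$, it follows that $\eta_o\ge1/2$.

Put $c=\lambda\Lambda/(3\sqrt\Delta)$ and $y_v=c\sqrt{\rho d_v}\,\eta_v$. We have $d_v\le3\Delta$ on $U_0$ and $d_v\le\Delta z^2/4\le\Delta/\lambda^2$ on $U_1$. Hence $\|y\|_\infty\le\Lambda$. By harmonicity, $b=-My$ vanishes on $U_0$.

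The two problems with right-hand sides $\pm b$ have multipliers $\pm y$ and solutions $\mp A^Ty$. They satisfy all three assumptions and have identical data in $S$. Their optimal values of $x_{j_0}$ are opposite, with magnitude $c\sqrt C\,\eta_o\ge c\sqrt C/2$. Every rule has at least this expected error on one of them. ∎

### C. Relating capacity to trees

It is convenient to linearize the capacity. Define
$$\operatorname{Cut}(o,S)=\min_\phi\sum_{(v,w)}[\phi_v-g\phi_w]_+ .$$
The sum is over ordered adjacent pairs with $v\in S$. The minimum is over $\phi\ge0$ with $\phi_o=1$ and $\phi=0$ outside $S$.

For $0\le a'\le\lambda a$ we have $\frac{1-\lambda^2}2(a+a'/\lambda)\le a-\lambda a'\le a+a'/\lambda$. Taking $\phi=\psi^2$ in (2) therefore gives
$$\tfrac{1-\lambda^2}{2}\operatorname{Cut}(o,S)\le\operatorname{Cap}(o,S)\le\operatorname{Cut}(o,S). \tag{6}$$

**Lemma IV.5 (From trees to capacity).** Let $T\subseteq G$ be a tree rooted at $o$. Suppose that $\sum_{w\in\Pi}g^{-|w|}\ge a$ for every set $\Pi$ of non-root vertices that meets all paths in $T$ from $o$ to $V\setminus S$. Then $\operatorname{Cut}(o,S)\ge ga$.

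*Proof.* Given $\phi$, put $F_v=g^{|v|}\phi_v$ on $T$, and write $w^-$ for the parent of $w$. For $0<r<1$, the set $\Pi_r=\{w:F_w\le r<F_{w^-}\}$ meets all the paths in question. Hence
$$\sum_{w\ne o}[\phi_{w^-}-g\phi_w]_+=\sum_{w\ne o}g^{1-|w|}[F_{w^-}-F_w]_+\ge\int_0^1\sum_{w\in\Pi_r}g^{1-|w|}\,dr\ge ga.\qquad∎$$

The converse takes two steps.

**Lemma IV.6 (A dispersed path).** Suppose $\operatorname{Cut}(o,S)\ge a>0$. There is a Markov chain $X_0=o,X_1,\dots$ that follows an acyclic set of directed edges of $G$, ends at its first vertex outside $S$, and satisfies
$$\mathbb P(X_t=v)\le(g\Delta/a)\,g^{-t}\quad\text{for all }t\text{ and }v. \tag{7}$$

*Proof.* For weights $\theta_{vw}\in[0,1]$ on the ordered pairs above, let $\operatorname{out}(v)$ and $\operatorname{in}(v)$ be the total weights leaving and entering $v$. The objective defining $\operatorname{Cut}$ equals
$$\max_\theta\ \sum_{v\in S}\phi_v\big(\operatorname{out}(v)-g\operatorname{in}(v)\big).$$
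By linear programming duality, there is $\theta$ whose surplus $\operatorname{out}(v)-g\operatorname{in}(v)$ is nonnegative on $S$ and at least $a$ at $o$.

Suppose its support contains a simple directed cycle $v_0,\dots,v_l=v_0$. Subtract $\delta g^i$ from the weight of $(v_i,v_{i+1})$ for $0\le i<l$, with the largest $\delta$ that keeps the weights nonnegative. This removes a directed edge, raises the surplus at $v_0$, and leaves the other surpluses unchanged. After finitely many such steps the support is acyclic.

Let the chain move from $v\in S$ to $w$ with probability $P(v,w)=\theta_{vw}/\operatorname{out}(v)$. Every vertex of $S$ that it reaches has positive outflow, so it eventually leaves $S$.

We claim that $g^t\,\mathbb P(X_t=v)\le\operatorname{out}(v)/a$ on $S$. This holds at $t=0$. If it holds at $t$, then every $w$ satisfies
$$g^{t+1}\,\mathbb P(X_{t+1}=w)\le g\operatorname{in}(w)/a .$$
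The right side is at most $\operatorname{out}(w)/a$ for $w\in S$, which proves the claim. It is at most $g\Delta/a$ for all $w$, which proves (7). ∎

**Lemma IV.7 (Merging paths).** Under the same hypothesis, there are a finite tree $T\subseteq G$ rooted at $o$ and a probability measure on its vertices outside $S$ with the following property. If $\vartheta(v)$ is the mass of the subtree at $v$, then
$$\sum_{v\in T}\frac{g^{|v|}}{(1+|v|)^3}\,\vartheta(v)^2=O(1/a). \tag{8}$$

*Proof.* Let $\nu(v)=\sum_t\mathbb P(X_t=v)$, the probability that the chain visits $v$. Each $w\ne o$ with $\nu(w)>0$ independently chooses a parent, choosing $v$ with probability $\nu(v)P(v,w)/\nu(w)$. By acyclicity, these choices form a random tree $T$ rooted at $o$. The restriction of $\nu$ to $V\setminus S$ is a probability measure. Draw $Z$ and $Z'$ from it, independently of each other and of $T$, and let $Y$ be their deepest common ancestor.

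Fix a path $\gamma_0$ from $o$ to $v$, and two paths $\gamma_1,\gamma_2$ from $v$ to $V\setminus S$ that share only $v$. Let $P(\gamma_i)$ be the product of the transition probabilities along $\gamma_i$. Consider the event that all three paths lie in $T$ and that $\gamma_1,\gamma_2$ end at $Z,Z'$. The factors $\nu$ telescope, so its probability is
$$\nu(v)\,P(\gamma_0)P(\gamma_1)P(\gamma_2).$$
Sum over the paths, with $\gamma_0$ of length $t$, and use (7):
$$\begin{aligned}\mathbb P(|Y|=t)&\le\sum_v\nu(v)\,\mathbb P(X_t=v)=\sum_{s\ge0}\sum_v\mathbb P(X_s=v)\,\mathbb P(X_t=v)\\&\le\frac{g\Delta}a\sum_{s\ge0}g^{-\max\{s,t\}}=O\big((1+t)g^{-t}/a\big).\end{aligned}$$

Given $T$, the number $\vartheta(v)^2$ is the probability that $v$ lies on the path from $o$ to $Y$. Also $\sum_{r\le t}g^r(1+r)^{-3}=O(g^t(1+t)^{-3})$, because $g>1$. The expectation of the left side of (8) is therefore
$$\mathbb E\sum_{r\le|Y|}\frac{g^r}{(1+r)^3}=O\Big(\frac1a\sum_t(1+t)^{-2}\Big)=O(1/a).$$
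Some realization of $T$ satisfies (8). ∎

*Proof of Theorem III.2.* Suppose $\operatorname{br}^*(G)>g$. Take a subtree with branching number greater than $g$, join it to $o$ by a shortest path, and root it at $o$. Its cutset sums $\sum_\Pi g^{-|v|}$ are bounded away from zero. Any set that separates $o$ from the complement of a ball in this tree is a cutset. Part 2 now follows from Lemma IV.5, (6) and Theorem III.1.

For part 1, suppose that the error does not tend to zero. The quantity $\operatorname{Cut}(o,B_k(o))$ is nonincreasing in $k$. By Theorem III.1 and (6), it stays above some $a>0$. Lemma IV.7 gives trees $T_k$ and masses $\vartheta_k$ that satisfy (8) uniformly in $k$.

Since $G$ is locally finite, there is a subsequence along which the first $t$ levels of $T_k$ stabilize for every $t$, and the masses converge. The limit is a tree $T\subseteq G$ with $\vartheta(o)=1$, in which each vertex has the total mass of its children. Thus $T$ is infinite, and $\vartheta(v)$ is the probability that a random infinite path from $o$ passes through $v$. Fatou's lemma preserves (8).

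For every cutset $\Pi$, the Cauchy–Schwarz inequality gives
$$1\le\Big(\sum_{v\in\Pi}\vartheta(v)\Big)^2\le O(1/a)\sum_{v\in\Pi}(1+|v|)^3g^{-|v|}.$$
It follows that $\inf_\Pi\sum_\Pi\gamma^{-|v|}>0$ for every $1\le\gamma<g$. Hence $\operatorname{br}^*(G)\ge\operatorname{br}(T)\ge g$, contrary to the hypothesis. ∎

### D. Consequences for families of networks

*Proof of Theorem III.3.* Take $\psi_v=\lambda^{d_G(o,v)}$ on $B_k(o)$ and zero elsewhere. Only edges leaving the ball have positive cost, so
$$\operatorname{Cap}(o,B_k(o))\le\Delta\lambda^{2k}\,|\{v:d_G(o,v)=k\}|. \tag{9}$$
Together with $\operatorname{Cap}\le\Delta$ and Theorem III.1, this gives the upper bound.

For the lower bound, fix $k$ and first suppose $\beta>1$. Let $1\le\gamma<\beta$. For a vertex $v$ of a breadth-first search tree of a graph in $\mathcal F$, let $T_v$ consist of $v$ and its next $k+1$ generations. The vertices of $T_v$ outside $B_k(v)$ are exactly those of generation $k+1$. We claim that for some such $T_v$, every set $\Pi$ of non-root vertices separating $v$ from generation $k+1$ satisfies
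$$\sum_{w\in\Pi}\gamma^{-|w|}\ge1, \tag{10}$$
with depth measured from $v$.

Suppose not, and choose a violating set $\Pi_v$ for every $v$. Let $N_r(v)$ count the descendants of $v$ in generation $r$. Then $N_r(v)\le\Delta^k$ for $r\le k$, and $N_r(v)\le\sum_{w\in\Pi_v}N_{r-|w|}(w)$ for $r>k$. Induction gives $N_r(v)\le\Delta^k\gamma^r$. Hence $s_r\le\Delta^k\gamma^r$ for all $r$, contradicting $\gamma<\beta$. This proves the claim. If $\beta=1$, a geodesic of length $k+1$ satisfies (10) with $\gamma=1$.

By (10) and Lemma IV.5,
$$\operatorname{Cut}(v,B_k(v))\ge g\min\{1,\gamma/g\}^{k+1}\ge\min\{1,\gamma\lambda^2\}^k .$$
Apply (6) and Theorem III.1, and let $\gamma$ tend to $\beta$. ∎

The remaining proofs use a standard estimate in the style of [3]. For $t\ge1$ there is a polynomial $P$ of degree less than $t$ with $|1-sP(s)|\le2\lambda^t$ for $s\in[m/\kappa,m]$ [17, Ch. 6]. If a symmetric matrix $M$ is supported on $G$ and has spectrum in this interval, then $P(M)e_v$ vanishes at distance $t$ from $v$. The Cauchy–Schwarz inequality on each sphere gives
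$$\|M^{-1}e_v\|_1\le\frac{2\kappa}m\sum_{t\ge0}\lambda^t\sqrt{|\{w:d_G(v,w)=t\}|}. \tag{11}$$

*Proof of Proposition III.4.* Impose any subset of the constraints as hard constraints. Let $I$ be the set active at the optimum, and $y_I$ their multipliers. As in Lemma IV.1, there is $\tilde x$ with $M(\tilde x)_{II}\,y_I=(Ax^{UC}-b)_I$. This principal submatrix has spectrum in $[1/\kappa,1]$, so (11) gives $\|y_I\|_\infty\le\Lambda$. Taking all constraints verifies the third assumption. Taking those in $S$ shows that the hard-constrained solution satisfies the optimality conditions of Algorithm 1.

For part 2, the problems of Section IV-B have spectrum in $[1/\kappa,1]$, $x^{UC}=0$ and $\|b\|_\infty\le\sqrt{\Delta+1}\,\Lambda$. These are the problems behind the lower bound of Theorem III.3. Use that bound with $\Lambda=R/\sqrt{\Delta+1}$. ∎

*Proof of Theorem III.5, part 1.* The upper bound follows from (9) and $\operatorname{Cap}\le\Delta$. For the lower bound, put
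$$\gamma=\min\{D,g\},\qquad a=\min\Big\{\gamma^{k+1},\ \frac{n(\gamma-1)}{2D\gamma}\Big\}.$$
For $0\le\ell\le k+1$, let $n_\ell$ be the least element of $\{1,D,D^2,\dots\}$ that is at least $a\gamma^{\ell-k-1}$. Then $n_0=1$ and $n_{\ell+1}/n_\ell\in\{1,D\}$. Take the tree of depth $k+1$ in which every vertex of depth $\ell\le k$ has $n_{\ell+1}/n_\ell$ children. It has at most $k+2+Da\gamma/(\gamma-1)\le n$ vertices.

Any $\Pi$ that separates the root from the last level satisfies $\sum_\Pi1/n_{|w|}\ge1$. Therefore
$$\sum_{w\in\Pi}g^{-|w|}\ge\min_{\ell\ge1}n_\ell g^{-\ell}\ge ag^{-k-1}\asymp\min\{1,\ D^k\lambda^{2k},\ n\lambda^{2k}\}.$$
Lemma IV.5, (6) and Theorem III.1 complete the proof. ∎

*Proof of Theorem III.5, part 2.* Here $M$ and $\Sigma$ are constant. Put $m=\|M\|$ and $r=b-Ax^{UC}=-My^*$, so that $\|r\|_\infty=O(m\Lambda)$. We have $x_j^*=x_j^{UC}+\langle c,r\rangle$ with $c=M^{-1}A\Sigma e_j$. The vector $A\Sigma e_j$ has Euclidean norm at most $1$ and at most $\Delta+1$ nonzero entries. By (11),
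$$\|c\|_1=O\Big(m^{-1}\sum_t\lambda^t\sqrt{\min\{n,D^t\}}\Big)=O(n^{\alpha/2}/m).$$
Sampling $v$ with probability $|c_v|/\|c\|_1$ gives an unbiased estimate of $\langle c,r\rangle$ of magnitude $O(\Lambda n^{\alpha/2})$. The mean of $O(n^\alpha/\epsilon^2)$ samples suffices.

For the lower bound we use the biased-sign scheme of [7] on a different matrix. Take the complete $D$-ary tree of the largest depth $H$ that has at most $n$ vertices, so $D^H\asymp n$. Let $W$ be its adjacency matrix divided by $\sqrt D$, and let $M=(zI-W)/(z+2)$. Then
$$(z+2)\,y^TMy=\sum_{w\ne o}\big(D^{-1/2}y_{w^-}-y_w\big)^2+(z-2)\|y\|^2+y_o^2+\sum_{\text{leaves }w}y_w^2 .$$
This identity gives $W\preceq2I$, and bipartiteness gives $W\succeq-2I$. So $M$ has spectrum in $[1/\kappa,1]$. Assigning one variable to each square writes $M=AA^T$ with $A$ satisfying the first assumption. With $f=\frac12\|x\|^2$, one optimal variable is a fixed nonzero multiple of $y_o^*$.

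On the normalized indicators of the levels, $W$ acts as the adjacency matrix of a path. With $\xi=\log(1/\lambda)$, the vector $M^{-1}\mathbf 1_{\text{leaves}}$ therefore takes at depth $t$ the value
$$(z+2)\,D^{(H-t)/2}\,\frac{\sinh((t+1)\xi)}{\sinh((H+2)\xi)}\asymp(\lambda\sqrt D)^{H-t}.$$

Let $\delta=\sqrt{\log n}\,(\lambda\sqrt D)^{-H}$. Let $b$ vanish off the leaves, and give the leaves independent signs, either all with mean $\delta$ or all with mean $-\delta$. Every coordinate of $y^*=-M^{-1}b$ has mean $O(\sqrt{\log n})$. At the root the mean has exactly this order, and its sign is determined by the bias.

The rows of $M^{-1}$ have Euclidean norm at most $\kappa$. By Hoeffding's inequality, with probability $1-o(1)$ we have $\|y^*\|_\infty=O(\sqrt{\log n})$, while $y_o^*$ has the sign of its mean and magnitude $\Omega(\sqrt{\log n})$. Rescale $b$ so that the first bound becomes $\Lambda$.

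For small constant $\epsilon$, an algorithm of the stated accuracy then identifies the bias with probability at least $2/3-o(1)$. Each entry read adds $O(\delta^2)$ to the Kullback–Leibler divergence between the two transcripts. By Pinsker's inequality, the algorithm must read $\Omega(\delta^{-2})=\Omega(n^\alpha/\log n)$ entries. ∎

## V. Examples

### A. Grids and networks of given degree

Grids of any fixed dimension have $\beta=1$. They are uniformly local at every finite condition number, with optimal rate $\lambda$. The family of all connected networks of maximum degree $\Delta$ has $\beta=\Delta-1$, which gives the following thresholds.

| $\Delta$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $\kappa_c$ | $17+12\sqrt2\approx33.97$ | $7+4\sqrt3\approx13.93$ | $9$ | $4$ |

Problems that would ordinarily be called very well conditioned can thus require a number of rounds that grows with the network.

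### B. Hierarchies

Consider a bounded-degree tree in which vertices of equal depth have equally many children, with $n_\ell$ vertices at depth $\ell$. The test function in (9) and Lemma IV.5 give, at the root,
$$\operatorname{Err}(o,B_k(o))\asymp\Lambda\min_{1\le\ell\le k+1}\lambda^\ell\sqrt{n_\ell}.$$
The narrowest discounted level sets the error. The profiles $n_\ell\asymp g^\ell$ and $n_\ell\asymp g^\ell/(\ell+1)$ both have branching number $g$, but the error vanishes only for the second. Both outcomes therefore occur in the critical case of Theorem III.2, and the capacity decides between them.

### C. A trunk with large branches

Attach a complete binary tree of depth $t$, by one edge, to the $t$-th vertex of an infinite path. Balls grow exponentially, yet $\operatorname{br}^*(G)=1$, so each agent's error vanishes for every $\kappa$. Since $\beta=2$, the convergence is uniform over the agents only when $\kappa<17+12\sqrt2$.

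## VI. Conclusion

For the class studied here, locality is decided by a comparison between the attenuation $\lambda^2$ supplied by conditioning and the branching of the network. The capacity measures this comparison on every bounded-degree graph, and capped truncation attains the minimax error up to the factors in Theorem III.1.

Our bounds are worst-case over all problems on a graph, so a particular instance may be far more local, as the power-network experiment in [1] suggests. The constants also depend on the maximum degree. Finding the right capacity for networks with hubs of unbounded degree remains open.
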